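# A Lifetime Threshold for Online Task Offloading with Dependent Vehicle Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning-based task offloading copes with short-lived vehicles by pooling the observations of vehicles with the same processor type. The analysis of pooling treats successive costs of a vehicle as independent. In this letter, we allow them to be arbitrarily dependent and find, up to a factor $\ln^2T$, the vehicle lifetime at which this starts to raise the minimax regret. There are $T$ tasks and $S$ types. Computation costs are bounded, vehicles are mutually independent and stay for at most $L$ tasks, and mobility is fixed in advance. Regret is the expected incurred cost minus that of an oracle that knows the type means. We give an algorithm that, knowing $S$, $T$ and $L$, has regret $\mathcal O(\sqrt{ST}+SL\ln^2T)$. For $L\le\sqrt{T/S}/\ln^2T$, this is the order that is optimal for independent costs. Conversely, if up to $M$ vehicles are in range, $2\le M\le S$, no algorithm keeps this order once $T/S$ and $L/\sqrt{T/S}$ both diverge. For fixed $S$ and $M$ and $L=\lceil T^\alpha\rceil$, the minimax regret has order $\sqrt T$ if $\alpha<1/2$ and $\sqrt{T\ln T}$ if $1/2<\alpha\le1$.**

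***Index Terms*—Dependent observations, minimax regret, sleeping bandits, task offloading, vehicular edge computing.**

## I. Introduction

In vehicular edge computing (VEC), a task vehicle (TaV) sends computations to nearby vehicles that act as edge nodes (ENs). The TaV learns how fast an EN is only by using it, so node selection is a multi-armed bandit problem [1], [2]. Its arms are mortal [3], because ENs keep entering and leaving the communication range.

Zhang *et al.* [1] observed that ENs with the same processor type share a cost distribution. Their online learning (OL) algorithm pools all observations of a type. This turns an unbounded number of mortal arms into $S$ sleeping arms [4] with known communication costs, and gives logarithmic regret when the types are well separated.

The proof in [1] applies Hoeffding's inequality, and so relies implicitly on the independence of successive costs. A common distribution does not imply this. For example, a background job may slow an EN for its whole stay, and pooling then passes that bias to every later EN of the same type. We ask how far pooling can be extended when costs are arbitrarily dependent over a lifetime of $L$ tasks.

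Bandits with dependent observations and a fixed set of arms are studied in [5], [6]. With fixed arms and no communication costs, an adversarial algorithm already has regret $\mathcal O(\sqrt{ST})$ against the best mean under any dependence [7]. Changing arms are harder. For linear bandits with changing action sets, the confidence-based method of [8] loses a factor of the mixing time. For $S$ adversarial sleeping arms, the regret against the best ranking is $\Omega(S\sqrt T)$ [4], but those instances do not keep the means constant. These results do not say whether a long but finite lifetime must raise the regret.

In this letter, we show that the regret keeps its order $\sqrt{ST}$ until $L$ is about $\sqrt{T/S}$, and no further. Under the assumptions of Section II, we prove the following.

- A new algorithm has regret $\mathcal O(\sqrt{ST}+SL\ln^2T)$, so the lifetime enters additively. The correlation that widens a confidence interval also makes an EN's next cost predictable. The algorithm earns enough from this prediction to pay for the wider interval.
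- Let $\Lambda=\min\{L\sqrt{S/T},\sqrt{T/S}\}$, and let up to $M$ ENs be in range, $2\le M\le S$. Every algorithm loses a factor of order at least $\min\{\sqrt M,\Lambda^{1/5}\}$, and at least $\sqrt{\ln(2+\Lambda)}$, relative to $\sqrt{ST}$. For $\Lambda\ge M^7$, the minimax regret lies between the orders $\sqrt{MST\ln\Lambda/\ln M}$ and $\sqrt{MST\ln T}$.

## II. System Model

### A. VEC System Model

We use the cost model of [1] in normalized form. In round $t=1,\dots,T$, the TaV sees a set $\mathcal M^t$ of at most $M$ ENs. Each EN $m$ has a known type $i(m)\in\{1,\dots,S\}$, a known communication cost $y_m^t\ge0$, and a computation cost $x_m^t\in[0,1]$.

The TaV chooses an arm $m_t\in\mathcal N^t=\mathcal M^t\cup\{0\}$, pays $x^t_{m_t}+y^t_{m_t}$, and observes $x^t_{m_t}$. Arm 0 is local execution. Its cost is known, so we denote that cost by $y_0^t$ and set $i(0)=0$ and $x_0^t=\mu_0=0$.

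The sets $\mathcal M^t$, the types and the costs $y_m^t$ form the *schedule*. The schedule is fixed in advance and revealed one round at a time. A random schedule that is independent of the computation costs is covered by conditioning.

### B. Problem Formulation

An *instance* consists of a schedule and a law for the computation costs with the following properties.

- **(A1)** Each $x_m^t$ has a distribution $G_{i(m)}$ that depends only on the type. Its mean $\mu_{i(m)}$ is unknown.
- **(A2)** The sequences $(x_m^t)_t$ of different ENs are mutually independent.
- **(A3)** Each EN is in range only within some window of $L$ consecutive rounds.

Nothing is assumed about the dependence within one sequence. Throughout, $2\le M\le S\le T$ and $1\le L\le T$, and the TaV knows these four numbers. The letters $c$ and $C$ denote positive universal constants whose values may change.

### C. The Oracle Benchmark and the Regret

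As in [1, Eqs. (9)–(10)], the oracle chooses an arm with the least mean cost, and

$$R(T)=\mathbb E\sum_{t=1}^T\big(x_{m_t}^t+y_{m_t}^t\big)-\sum_{t=1}^T\min_{m\in\mathcal N^t}\big(\mu_{i(m)}+y_m^t\big).\tag{1}$$

The minimax regret $R^*$ is the infimum over algorithms of the supremum of $R(T)$ over instances.

Definition (1) charges the cost actually paid. Under dependence it differs from the pseudo-regret of [6], [8], which charges the mean of the chosen arm. All our results concern (1).

We first record that the logarithmic guarantee does not survive dependence.

*Proposition 1:* The following hold on instances in which the oracle's arm beats every other arm by at least $1/4$ in mean cost.

(a) The OL algorithm of [1] with confidence parameter $\beta$ can have $R(T)\ge(T-L)/8$ whenever $L>32\beta\ln T$.

(b) Every algorithm has $R(T)\ge\sqrt L/64$ on some such instance.

*Proof:* See Appendix D. ∎

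## III. The Online Learning Algorithm

In this section, we describe the tilted pair (TP) algorithm and bound its regret.

### A. Algorithm Structure

Divide the rounds into consecutive blocks of length $L$, the last possibly shorter. One copy of the algorithm handles the odd blocks and a separate copy handles the even blocks. By (A3), no EN appears in two blocks of the same copy. This is the classical blocking device [10]. We describe one copy.

In each round, keep only the EN with the smallest communication cost from each type in range, and write its costs as $x_i^t$ and $y_i^t$. All ties are broken by a fixed rule.

Each type $i\ge1$ passes through its own phases $j=0,1,\dots$, with parameters

$$N_j=2^jL,\qquad \eta_j=\frac1{32L+\sqrt{N_j}},\qquad \lambda_j=\frac{\eta_j}{18}.\tag{2}$$

Type $i$ has an estimate $\hat\mu_i\in[0,1]$, a radius $r_i$ and a rate $\gamma_i$, all constant within a block. The rate is $\gamma_i=\eta_j$ in phase $j$. In phase 0, $\hat\mu_i=r_i=1/2$. In phase $j+1$,

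$$r_i=\frac{\lambda_jV_{i,j}+\ell_i/\lambda_j}{N_j},\qquad \ell_i=2\ln\Big(1+\frac{T/S+P_i}{N_j}\Big),\tag{3}$$

where $V_{i,j}$ and the counter $P_i$ are maintained by Algorithm 1. The local arm has $\hat\mu_0=r_0=\gamma_0=0$.

In round $t$, each available type, including type 0, receives the interval

$$J_i=[\hat\mu_i+y_i^t-r_i,\ \hat\mu_i+y_i^t+r_i].$$

Let $A$ and $B$ be the types with the smallest and second smallest left endpoints. If $B$ does not exist or $\max J_A\le\min J_B$, then $A$ is the only *candidate* and is chosen. Otherwise the round is *contested*. Both $A$ and $B$ are then candidates, and they are chosen with probabilities

$$p_A=\tfrac12-\gamma_AZ_A+\gamma_BZ_B,\qquad p_B=1-p_A.\tag{4}$$

Here $Z_i$ is the importance-weighted excess cost of type $i$ so far in the block.

**Algorithm 1** The TP Algorithm (one copy)

1. Put every type $i\ge1$ in phase 0, with $P_i=\hat N_i=U_i=V_i=0$.
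2. At the start of a block, set all $Z_i=n_i=0$ and compute the radii.
3. In an uncontested round, choose $A$ and discard the observation.
4. In a contested round, draw $i\in\{A,B\}$ from (4) and choose it. Add $(x_i^t-\hat\mu_i)/p_i$ to $Z_i$, and add 1 to both $n_A$ and $n_B$.
5. At the end of the block, do the following for each type $i\ge1$, where $j$ is its phase.
   - Add $n_i$, $Z_i$ and $Z_i^2$ to $\hat N_i$, $U_i$ and $V_i$, respectively.
   - Add to $P_i$ the number of rounds of the block in which $i$ was a candidate.
   - If $\hat N_i\ge N_j$, phase $j$ is complete. Replace $\hat\mu_i$ by the projection of $\hat\mu_i+U_i/\hat N_i$ onto $[0,1]$, store $V_{i,j}=V_i$, reset $\hat N_i,U_i,V_i$ to zero, and start phase $j+1$.

By induction over a block, each increment of $Z_i$ has magnitude at most 4, so $|\gamma_iZ_i|\le1/8$ and $p_A,p_B\in[1/4,3/4]$. The algorithm is therefore well defined.

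### B. Analysis of the Regret

Let $i_t^*$ be the type chosen by the oracle. Let $d_i=(|\hat\mu_i-\mu_i|-r_i)^+$ be the amount by which the interval of type $i$ misses its mean.

*Lemma 1:* Fix a block, and let $\mathcal F$ be the earlier history of its copy. Then the final counts $n_i$ are $\mathcal F$-measurable, and the final sums $Z_i$ satisfy

$$\mathbb E[Z_i\mid\mathcal F]=n_i(\mu_i-\hat\mu_i).\tag{5}$$

Given $\mathcal F$, the expected regret in the block is at most

$$\sum_t d_{i_t^*}+3\sum_t\ \sum_{i\text{ candidate at }t}d_i+\sum_{i=1}^S\Big(3n_ir_i+2\gamma_in_i-\frac{\gamma_i}2\,\mathbb E[Z_i^2\mid\mathcal F]\Big).\tag{6}$$

*Proof:* See Appendix A. ∎

Dependence can make $\mathbb E[Z_i^2]$ of order $L^2$ rather than $L$, which inflates the radius (3) in the next phase. The negative term in (6) cancels this inflation. A negative regret term is used in a similar spirit to combine bandit algorithms in [12]. The confidence level in (3) is adapted from MOSS [7].

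*Theorem 1:* Under (A1)–(A3), the TP algorithm satisfies

$$R(T)\le C\big(\sqrt{ST}+SL\ln^2T\big).\tag{7}$$

*Proof:* See Appendix B. ∎

The bound does not involve $M$. For long lifetimes we complement it with a direct application of Exp4 [9], following its use for rankings in [4].

*Proposition 2:* Under (A1) alone, some algorithm has $R(T)\le C\sqrt{MST\ln T}$.

*Proof:* See Appendix D. ∎

## IV. Lower Bound Results

In this section, we show that the order $\sqrt{ST}$ cannot be kept for longer lifetimes. Recall that

$$\Lambda=\min\big\{L\sqrt{S/T},\ \sqrt{T/S}\big\}.$$

*Theorem 2:* Let $2\le k\le M$ and $h\ge1$ be integers. If $(k,h)=(2,1)$, or if

$$8h^{3/2}k^{h+3/2}\le\Lambda,\tag{8}$$

then $R^*\ge\sqrt{khST}/1000$. This holds even when each EN has independent Bernoulli costs given a hidden parameter that is drawn once for that EN.

*Proof:* See Appendix C. ∎

The construction repeatedly removes the best arm, as in [4], and reveals the means digit by digit, as in [13], [14]. The additional difficulty is that (A1) fixes the mean of every observation. We place the unrevealed digits in rare ENs with unusual loads, in such a way that no arm ever becomes better than the oracle's arm.

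*Corollary 1:* The minimax regret satisfies the following.

(a) If $L\le\sqrt{T/S}/\ln^2T$, then $c\sqrt{ST}\le R^*\le C\sqrt{ST}$.

(b) For every $L$,

$$R^*\ge c\sqrt{ST}\,\max\Big\{\min\{\sqrt M,\Lambda^{1/5}\},\ \sqrt{\ln(2+\Lambda)}\Big\}.$$

(c) If $\Lambda\ge M^7$, then $c\sqrt{MST\ln\Lambda/\ln M}\le R^*\le C\sqrt{MST\ln T}$.

*Proof:* The upper bounds are Theorem 1 and Proposition 2. Taking $(k,h)=(2,1)$ gives the lower bound in (a), and gives (b) for $\Lambda<2^7$.

Now let $\Lambda\ge2^7$. The choice $h=1$, $k=\min\{M,\lfloor(\Lambda/8)^{2/5}\rfloor\}$ gives the first term in (b). Next, $8h^{3/2}k^{h+3/2}\le k^{7h}$, because $8\le k^3$ and $h^{3/2}\le k^h$. Thus $h=\lfloor\ln\Lambda/(7\ln k)\rfloor$ satisfies (8) whenever $\Lambda\ge k^7$. Taking $k=2$ completes (b), and taking $k=M$ gives (c). ∎

For example, fix $S$ and $M$, and let $L=\lceil T^\alpha\rceil$ with $T$ large. If $0\le\alpha<1/2$, then $R^*$ has order $\sqrt{ST}$, whatever the number of ENs in range. If $1/2<\alpha\le1$, then

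$$c\sqrt{\frac{(\alpha-1/2)\,MST\ln T}{\ln M}}\le R^*\le C\sqrt{MST\ln T}.$$

Crossing the threshold therefore changes the order in $T$, and also makes the regret grow with the number of ENs in range.

## V. Conclusion

In this letter, we studied pooling by processor type when the costs of each vehicle are arbitrarily dependent. The optimal order for independent costs remains attainable up to lifetime $\sqrt{T/S}/\ln^2T$, and is unattainable once $\Lambda$ diverges.

Three gaps remain. The threshold is located only up to a factor $\ln^2T$. Just above it, our lower and upper bounds grow as $\Lambda^{1/5}$ and $\Lambda\ln^2T$, respectively. For $L=\lceil T^\alpha\rceil$ with fixed $\alpha>1/2$, they differ by a factor of order $\sqrt{\ln M}$. Our lower bound also lets ENs of one type have different laws for their hidden loads, and does not cover the case in which those laws must agree.

## Appendix A
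## Proof of Lemma 1

All expectations in this appendix are conditional on $\mathcal F$. The intervals, the candidates and the counts $n_i$ are determined by $\mathcal F$ and the schedule. By (A2) and (A3), the costs in the block are independent of $\mathcal F$, and the sequences $(x_i^t)_t$ of different types are independent.

Let $Z_i^t$ be the value of $Z_i$ before round $t$, and let $\xi_i^t$ be its increment. Consider a contested round with candidate $i$. Given all costs in the block and all earlier choices, $\xi_i^t$ has mean $x_i^t-\hat\mu_i$ and second moment at most 4. This proves (5). Expanding the square of the final sum gives

$$\sum_t\mathbb E\big[Z_i^t(x_i^t-\hat\mu_i)\big]=\sum_t\mathbb E[Z_i^t\xi_i^t]\ge\tfrac12\mathbb E[Z_i^2]-2n_i,\tag{9}$$

where the sums run over the contested rounds with candidate $i$. Moreover, the conditional mean of $Z_i^t$ given all costs depends only on the costs of type $i$. Hence

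$$\mathbb E[Z_i^t\,x_{i'}^t]=\mathbb E[Z_i^t]\,\mu_{i'}\qquad(i'\ne i).\tag{10}$$

Now fix a round and omit $t$. Put $f_i=x_i+y_i$, $\bar f_i=\mu_i+y_i$ and $\rho_i=r_i+d_i$, and write $*$ for $i_t^*$. Then $|\hat\mu_i-\mu_i|\le\rho_i$ and $\min J_*\le\bar f_*+d_*$.

In an uncontested round the expected cost is $\bar f_A$. If $A\ne *$, then

$$\bar f_A\le\max J_A+d_A\le\min J_*+d_A\le\bar f_*+d_*+d_A.\tag{11}$$

In a contested round, (4) shows that the expected cost equals

$$\frac{\bar f_A+\bar f_B}2-\gamma_A\mathbb E[Z_A(f_A-f_B)]-\gamma_B\mathbb E[Z_B(f_B-f_A)].\tag{12}$$

Let $a=\min J_A\le\bar f_*+d_*$. Since $\min J_B<a+2r_A$, we have $\bar f_A\le a+2\rho_A$ and $\bar f_B\le a+2\rho_A+2\rho_B$. By (10),

$$\mathbb E[Z_A(f_A-f_B)]=\mathbb E[Z_A(x_A-\hat\mu_A)]+\mathbb E[Z_A]\,(\hat\mu_A+y_A-\bar f_B).$$

The two intervals intersect, so $|\hat\mu_A+y_A-\bar f_B|\le r_A+r_B+\rho_B$. The same identity and bound hold with $A$ and $B$ exchanged. Since $|\gamma_iZ_i|\le1/8$, these two product terms contribute at most $\frac38(\rho_A+\rho_B)$ to (12). The expected regret of the round is therefore at most

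$$d_*+3(\rho_A+\rho_B)-\sum_{i\in\{A,B\}}\gamma_i\mathbb E[Z_i(x_i-\hat\mu_i)].$$

Summing this bound and (11) over the block and applying (9) gives (6). ∎

## Appendix B
## Proof of Theorem 1

It suffices to bound the regret of one copy. We first control $d_i$, and then sum the three terms of (6) over the blocks.

*Interval errors.* Fix a type $i\ge1$ and a phase $j$, during which $g=\mu_i-\hat\mu_i$ is constant. We have $|\lambda_jZ_i|\le1/2$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$ [11]. By (5), in each block of the phase,

$$\mathbb E\big[\exp\big(\pm\lambda_j(Z_i-n_ig)-\lambda_j^2Z_i^2\big)\mid\mathcal F\big]\le(1\pm\lambda_jn_ig)e^{\mp\lambda_jn_ig}\le1.$$

For each sign, the product of these variables over the phase is a nonnegative supermartingale.

Let $X_j=(\lambda_j|U_i-\hat N_ig|-\lambda_j^2V_i)^+$, evaluated when phase $j$ is completed, and let $X_j=0$ if it is never completed. Let $\sigma_j$ be the probability that phase $j$ starts. Optional stopping and Markov's inequality give $\Pr(X_j>z)\le2\sigma_je^{-z}$ for $z\ge0$. Hence

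$$\mathbb E(X_j-z)^+\le2\sigma_je^{-z}\qquad(z\ge0).\tag{13}$$

At completion $\hat N_i\ge N_j$, so the new estimate is within $(\lambda_jV_{i,j}+X_j/\lambda_j)/N_j$ of $\mu_i$. Throughout phase $j+1$ we thus have

$$d_i\le\frac{(X_j-\ell_i)^+}{\lambda_jN_j}.\tag{14}$$

In phase 0 we have $d_i=0$, and $d_0=0$ always.

*First term.* In phase $j+1$ we always have $\ell_i\ge\ln(1+T/(SN_j))$. By (13) and (14), at any fixed round,

$$\mathbb E\,d_i\le36\sum_{j:N_j\le T}\big(32L+\sqrt{N_j}\big)\min\Big\{\frac1{N_j},\frac ST\Big\}\le C\Big(\frac{SL\ln T}T+\sqrt{\frac ST}\Big).$$

The last step splits the geometric sum at $N_j=T/S$. The types $i_t^*$ are deterministic, so the first term of (6) has expected total at most $C(SL\ln T+\sqrt{ST})$.

*Second term.* Consider the $s$-th round of phase $j+1$ in which $i$ is a candidate. At that round $P_i\ge s-L\ge s-N_j$, so $\ell_i\ge2\ln\max\{1,s/N_j\}$. By (13) and (14), the expected sum of $d_i$ over these rounds is at most

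$$\frac{2\sigma_j}{\lambda_jN_j}\sum_{s\ge1}\min\{1,N_j^2/s^2\}\le\frac{4\sigma_j}{\lambda_j}.$$

In expectation, the second term of (6) is therefore covered by charging $12/\lambda_j$ to each phase $j$ that starts.

*Third term.* By the tower property, we may replace $\mathbb E[Z_i^2\mid\mathcal F]$ by $Z_i^2$ and argue pathwise. Let $H_i$ be $T/S$ plus the final value of $P_i$. Each round has at most two candidates, so $\sum_iH_i\le3T$. Every completed phase has $N_j\le H_i$, and every started phase has $N_j\le\max\{L,2H_i\}$.

The counts $n_i$ in phase $j$ sum to less than $N_j+L$. Hence the terms $2\gamma_in_i$ of phase $j$ total at most $4\sqrt{N_j}$. The terms $3n_ir_i$ total at most $3L$ in phase 0. In phase $j+1$ the counts sum to at most $3N_j$, so these terms total at most

$$9\lambda_jV_{i,j}+\frac{18}{\lambda_j}\ln\Big(1+\frac{H_i}{N_j}\Big).$$

The negative terms of the completed phase $j$ total $-\eta_jV_{i,j}/2=-9\lambda_jV_{i,j}$, which cancels the first summand. We discard the negative terms of an unfinished phase.

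Including the charges for the second term, type $i$ contributes at most

$$3L+\sum_{j\text{ started}}\Big(\frac{12}{\lambda_j}+4\sqrt{N_j}\Big)+\sum_{j:N_j\le H_i}\frac{18}{\lambda_j}\ln\Big(1+\frac{H_i}{N_j}\Big)\le C\big(\sqrt{H_i}+L\ln^2T\big).$$

Here we used (2), the fact that each sum has $\mathcal O(\ln T)$ terms, and $\sum_{u\ge0}2^{-u/2}(u+2)<\infty$. Finally, $\sum_i\sqrt{H_i}\le\sqrt{3ST}$ by the Cauchy–Schwarz inequality. This proves (7). ∎

## Appendix C
## Proof of Theorem 2

Assume first that (8) holds. Set

$$n=\Big\lfloor\frac T{hS}\Big\rfloor,\quad \epsilon=\frac1{10}\sqrt{\frac kn},\quad w=\epsilon k^h,\quad D=hk\Big\lceil\frac nL\Big\rceil,\quad p=\frac1{8D}.$$

Since $T/S\ge\Lambda^2\ge h$, we have $n\ge T/(2hS)$. Therefore

$$\frac{4w}p\le3.2\,hk^{h+3/2}\Big(\frac{\sqrt n}L+\frac1{\sqrt n}\Big)\le\frac{3.2(1+\sqrt2)\,h^{3/2}k^{h+3/2}}\Lambda\le1.\tag{15}$$

In particular, $w\le1/64$.

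*Means.* Form $\lfloor S/k\rfloor$ disjoint groups of $k$ types. For each group, draw independent uniform bijections $\pi_1,\dots,\pi_h$ from the group to $\{0,\dots,k-1\}$. We call $\pi_u(i)$ the $u$-th digit of type $i$. With $s_u=\epsilon k^{h-u}$, define

$$\mu_i=\frac12+\sum_{u=1}^h\pi_u(i)s_u.$$

*Schedule.* The groups are presented one after another. Each group has stages $u=1,\dots,h$, and each stage has epochs $e=0,\dots,k-1$ of $n$ rounds. This uses at most $T$ rounds, and no EN is in range afterwards. Local execution always costs 2.

In epoch $e$ of stage $u$, the types in range are those with $\pi_u(i)\ge e$. Each is represented by one EN at a time. A new EN is used at the start of the epoch and after every $L$ rounds within it. Its communication cost is

$$y_i=w-a_i\ge0,\qquad a_i=\sum_{u'<u}\pi_{u'}(i)s_{u'}.$$

Call the type with $\pi_u(i)=e$ *special*. Put $b_i=\frac12+a_i+(e+1)s_u$, so that $b_i+y_i$ is the same for all types in range. Define the nominal cost $\nu_i$ to be $b_i-\epsilon$ for the special type and $b_i$ for the others. The digits after the $u$-th contribute at most $s_u-\epsilon$ to $\mu_i$. Hence

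$$\mu_i\le\nu_i\ \text{ for the special type},\qquad \mu_i\ge\nu_i\ \text{ for the other types in range}.\tag{16}$$

Both $\mu_i$ and $\nu_i$ lie in $[1/2,1/2+w]$.

*Costs.* Reserve $D$ ENs for each type, one for each stage, epoch and segment of at most $L$ rounds. Flag each of them independently with probability $p$, whether or not the schedule uses it. An EN of type $i$ has hidden parameter

$$q=\nu_i\ \text{ if unflagged},\qquad q=\nu_i+(\mu_i-\nu_i)/p\ \text{ if flagged}.$$

By (15), $q\in[0,1]$. Given the hidden parameters, all costs are independent Bernoulli$(q)$ variables. For fixed digits we have $\mathbb Eq=\mu_i$, so every cost of type $i$ is Bernoulli$(\mu_i)$. Each choice of digits thus defines an instance satisfying (A1)–(A3).

By (16), the oracle chooses the special type. Also by (16), whatever the flags, the special EN's value of $q+y$ is at least $\epsilon$ below that of every other arm. Given the digits and flags, the current costs are independent of the current choice. Consequently,

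$$R(T)\ge\epsilon\,\mathbb E[\text{number of epoch rounds in which the special type is not chosen}].\tag{17}$$

*Counting mistakes.* We average (17) over the digits. Call a type *clean* if none of its $D$ ENs is flagged. This event is independent of the digits and has probability at least $7/8$. By Markov's inequality, each group has at least $3k/4$ clean types with probability at least $1/2$.

Fix an epoch. Condition on the history, all flags, all digits of the unclean types, and the special types of all earlier epochs. This information determines whether the current special type is clean. Suppose that it is, and that $\kappa>k/2$ clean types are in range.

So far, these $\kappa$ types have produced costs with nominal parameters, which do not depend on their unrevealed digits. The schedule up to the end of the epoch does not depend on those digits either. The special type is therefore uniform among the $\kappa$ types.

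We now use the testing argument of [9]. Let $\mathbb P_i$ be the law of the epoch when $i$ is special. Let $\mathbb P_0$ be its law when each of the $\kappa$ types has its parameter $b_i$. Let $Q_i$ count the choices of type $i$ in the epoch. Since $b_i-\epsilon\in[1/4,3/4]$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6\epsilon^2\mathbb E_0Q_i$. By the inequalities of Pinsker and Jensen, and because $\kappa\ge2$,

$$\frac1\kappa\sum_i\mathbb E_iQ_i\le\frac n\kappa+n\epsilon\sqrt{\frac{3n}\kappa}\le\frac n2+\frac{\sqrt6}{10}n\le\frac{3n}4.$$

Such an epoch contributes at least $\epsilon n/4$ to (17).

If a group has $k'\ge3k/4$ clean types, each of its stages has $k'-\lfloor k/2\rfloor\ge k/4$ such epochs. Since $k\lfloor S/k\rfloor\ge S/2$, the regret averaged over the digits is at least

$$\Big\lfloor\frac Sk\Big\rfloor\cdot\frac12\cdot h\cdot\frac k4\cdot\frac{\epsilon n}4\ge\frac{hS\sqrt{kn}}{640}\ge\frac{\sqrt{khST}}{1000}.$$

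Some choice of digits attains this bound.

Finally, let $(k,h)=(2,1)$. Then $\nu_i=\mu_i$ in every epoch, so we flag no EN and do not need (15). Since $T\ge S$, we still have $n\ge T/(2S)$, and $\epsilon<0.15$. All types are clean, and the same argument applies. ∎

## Appendix D
## Proofs of Propositions 1 and 2

*Proposition 1(a).* Use one EN type with Bernoulli$(1/2)$ costs, and let local execution cost 2. The first EN stays for $L$ rounds, has $y=0$, and repeats a single random cost. Each later round has a new EN with $y=5/4$. The oracle always offloads.

The OL algorithm tries each new type once and otherwise minimizes an index. The local index is 2. The EN index is the pooled mean plus $y$ minus $\sqrt{2\beta\ln K/N}$, where $K$ and $N$ count the appearances and selections of the type.

The algorithm offloads in all of the first $L$ rounds, with zero expected regret. With probability $1/2$, the pooled mean is then 1. The EN index stays at least $9/4-\sqrt{2\beta\ln T/L}>2$, so the algorithm never offloads again and loses $1/4$ per round. In the other case, each later round has nonnegative expected regret, because its EN is new. Hence $R(T)\ge(T-L)/8$.

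*Proposition 1(b).* Use a single EN that stays for $L$ rounds with $y=0$, and let local execution cost $1/2$. Its costs are independent Bernoulli$(q)$ variables given $q$. Put $\epsilon=1/(8\sqrt L)$. In one instance $q$ is uniform on $\{1/2+\epsilon,1-\epsilon\}$, and in the other it is uniform on $\{1/2-\epsilon,\epsilon\}$. The means are $3/4$ and $1/4$.

Given any value of $q$, a choice that differs from the oracle's loses at least $\epsilon$ in expectation. By Pinsker's inequality, the laws of $L$ costs under $q=1/2\pm\epsilon$ are within total variation distance $1/2$. Averaged over these two values, at least $L/4$ choices are wrong. Each value has probability $1/2$ in its instance, so one instance has regret at least $\epsilon L/8=\sqrt L/64$. ∎

*Proposition 2.* Consider $K$ arms and $N$ experts. For every fixed sequence of advice and of losses in $[0,1]$, Exp4 has expected regret at most $C\sqrt{KT\ln(N+1)}$ against every expert [9, Sec. 7].

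Let $D=\lceil\sqrt T\rceil$. For each $\theta\in\{0,1/D,\dots,1\}^S$, with $\theta_0=0$, define an expert that minimizes $\theta_{i(m)}+y_m^t$. Let $\underline y^t$ be the smallest $y_m^t$ over $\mathcal N^t$. Experts choose only arms with $y_m^t\le\underline y^t+1$. Run Exp4 on these at most $M+1$ arms, with losses $(x_m^t+y_m^t-\underline y^t)/2\in[0,1]$. Conditioning on the costs shows that its expected cost exceeds that of any expert by at most $C\sqrt{MST\ln T}$.

Take the expert obtained by rounding each $\mu_i$ up to the grid. Its choices are deterministic, so by (A1) its expected cost exceeds the oracle's by at most $1/D$ per round. This adds at most $\sqrt T$. ∎
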